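\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rc}{\rho^{\operatorname{Conv}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{\Sigma_\varepsilon}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\ts}{\theta^\star}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{A\hspace{-4pt}}

\title{A Short Proof of the Gaussian Approximation Rate\\ for Online Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheshukova, Durmus, Khusainov and Samsonov proved that the rescaled last iterate of online least squares with constant stepsize $\alpha$ is within $\mathcal{O}(\sqrt{\alpha})$ of its Gaussian limit in convex distance, up to exponentially decaying terms. We give a short proof of their theorem, under the same assumptions and with constants no larger than theirs. We cut the trajectory once and let the noise of each block absorb the linearization error of the other. This reduces the theorem to second moment bounds and classical facts about independent sums and Gaussian measures.
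\end{abstract}

\section{Introduction}

Confidence sets built from the output of stochastic gradient descent (SGD) usually rest on a normal approximation, so it matters how accurate this approximation is at a given stepsize and sample size. For the last iterate in online linear regression, an explicit answer was given by Sheshukova, Durmus, Khusainov and Samsonov \cite{SDKS}. The purpose of this paper is to prove their result by a simpler argument.

Let $(X_k,Y_k)\in\R^d\times\R$, $k\geq1$, be i.i.d.\ observations. Put $\Phi=\E[X_1X_1^\top]$, and let $\ts$ be the least-squares parameter, defined by $\Phi\ts=\E[X_1Y_1]$. Starting from a fixed $\theta_0\in\R^d$, SGD with stepsize $\alpha$ computes
\[
\theta_k=\theta_{k-1}-\alpha X_k(X_k^\top\theta_{k-1}-Y_k).
\]
The gradient noise at the optimum, $\eps_k=X_k(X_k^\top\ts-Y_k)$, is centered. Let $\Se$ be its covariance matrix, and let $\Sg$ solve the Lyapunov equation
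\begin{equation}\label{eq:lyap}
\Phi\Sg+\Sg\Phi=\Se .
\end{equation}
We compare $T_n=(\theta_n-\ts)/\sqrt{\alpha}$ with $\N(0,\Sg)$ in the convex distance
\[
\rc(U,V)=\sup_{B\subset\R^d\text{ convex, Borel}}|\PP(U\in B)-\PP(V\in B)| .
\]
Theorem~1 of \cite{SDKS} bounds this distance by $\mathcal{O}(\sqrt\alpha)$ plus terms that decay exponentially in $\alpha n$.

Once the initial condition is forgotten, $T_n$ is a sum of independent vectors plus a remainder of order $\sqrt\alpha$ in $L^2$. The difficulty is that the remainder depends on the sum. It could be large exactly when the sum is near the boundary of $B$, and discarding it by Chebyshev's inequality gives only the rate $\alpha^{1/3}$.

We remove this dependence by cutting the observations into an early block and a late block. The norm of the remainder is at most $\Delta_1+\Delta_2$, where each $\Delta_i$ depends on one block only. Indeed, the only term that couples the blocks is a product, and $2xy\leq tx^2+y^2/t$ separates it. After conditioning on block $i$, the quantity $\Delta_i$ is a constant, while the sum over the other block is still nearly Gaussian. So $\Delta_i$ costs only a multiple of $\E[\Delta_i]$ plus a classical Berry--Esseen error, and both are of order $\sqrt\alpha$.

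\medskip
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The arguments of $\rc$ may be random vectors or their laws. For a compact convex set $B$ and $r\geq0$, let $B^r$ be the set of points at distance at most $r$ from $B$, and let $B^{-r}$ be the set of centers of closed balls of radius $r$ contained in $B$. Both sets are compact and convex.

\section{Literature review}

The proof in \cite{SDKS} applies the Berry--Esseen bound of Shao and Zhang \cite{SZ} for nonlinear statistics, a multivariate version of a result of Chen and Shao \cite{CS}. That bound is derived from three ingredients: the Berry--Esseen theorem for independent sums, Gaussian anti-concentration, and a randomized concentration inequality. To apply it, one must estimate how the remainder changes when each observation is resampled. In \cite{SDKS} this is done with $n$ coupled trajectories, and the size of the remainder is controlled by a second level of the perturbation expansion of \cite{AMP}. We keep the first two ingredients. The randomized concentration inequality, the coupled trajectories and the second level of the expansion are not needed.

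Wei, Li, Lou and Wu \cite{WLLW} obtain a Berry--Esseen bound for constant stepsize SGD on strongly convex objectives. Cai, Yang and Zhang \cite{CYZ} use Stein's method to improve the factor $d^{1/2}$ of \cite{SZ} to $d^{1/4}$, and their bound still contains the resampling terms. Approximations of the last iterate in Wasserstein distance are given in \cite{HWZM,ZX}. They do not directly yield the same rate over convex sets.

Splitting the sample is an old device. In the Fourier proofs of the Berry--Esseen theorem for $U$-statistics \cite{CW,CJ}, part of the remainder is made independent of a block of the linear term. For averaged linear stochastic approximation, Butyrin, Moulines, Naumov and Samsonov \cite{BMNS} condition on an initial segment and treat the restarted recursion by a higher-order expansion and a Stein coupling. Our argument differs in that it conditions in both directions, after which no nonlinear statistic is left to approximate. The decomposition of the error into a transient term, a linear term and a remainder, and the mean-square contraction of the random matrix products, are standard \cite{AMP,DMNSSW,SDKS}. The final comparison of two Gaussian laws follows \cite{SDKS}. Every fact about the recursion that we use is proved below.

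\section{Normal approximation for constant stepsize least squares}

We work under the assumptions of \cite{SDKS}.

\begin{assum}
The pairs $(X_k,Y_k)$, $k\geq 1$, are independent and identically distributed.
\end{assum}

\begin{assum}
We have $\|X_1\|\leq c_\phi$ almost surely and $\E\|\eps_1\|^3<\infty$. The numbers $a=\lambda_{\min}(\Phi)$ and $\lambda=\lambda_{\min}(\Se)$ are positive.
\end{assum}

\begin{assum}
We have $0<\alpha\leq 1/c_\phi^2$.
\end{assum}

Throughout, we abbreviate
\[
L=\|\Phi\|,\qquad q=1-\alpha a,\qquad \kappa=\frac La,\qquad
\tau=\frac{\Tr\Se}{\lambda},\qquad \beta=\frac{\E\|\eps_1\|^3}{\lambda^{3/2}} .
\]
Note that $\kappa,\tau,\beta\geq1$.

\subsection{A two-block inequality}

We use three standard facts. In the first two, $S$ is a covariance matrix with $S\succeq\sigma^2\Id$ and $\sigma>0$.

\emph{Independent sums.} If $\xi_1,\dots,\xi_k$ are independent and centered, and their sum has covariance $S$, then
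\begin{equation}\label{eq:BE}
\rc\Bigl(\sum_j\xi_j,\,\N(0,S)\Bigr)\leq 58\,d^{1/4}\sigma^{-3}\sum_j\E\|\xi_j\|^3 .
\end{equation}
This is Bentkus's theorem \cite{Bentkus} for the vectors $S^{-1/2}\xi_j$, with the constant $42d^{1/4}+16$ of \cite[Theorem~1.1]{Raic}.

\emph{Gaussian shells.} If $Z\sim\N(0,S)$, $B$ is compact and convex, and $r\geq 0$, then
\begin{equation}\label{eq:shell}
\max\bigl\{\PP(Z\in B^r\setminus B),\ \PP(Z\in B\setminus B^{-r})\bigr\}\leq 0.8\,d^{1/4}\,r/\sigma .
\end{equation}
For $S=\sigma^2\Id$ this is Ball's bound \cite{Ball}, with the constant $0.59d^{1/4}+0.21$ of \cite[Proposition~1.1 and Theorem~1.2]{Raic}. The general case follows by conditioning on an independent $\N(0,S-\sigma^2\Id)$ summand of $Z$.

\emph{Gaussian comparison.} For positive definite $S$ and $S'$, by \cite[Theorem~1.1]{DMR},
\begin{equation}\label{eq:comp}
\rc\bigl(\N(0,S),\N(0,S')\bigr)\leq\tfrac32\,\|S^{-1/2}S'S^{-1/2}-\Id\|_{\mathrm F}.
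\end{equation}
(When the right side is below $1$, this also follows from Pinsker's inequality and the bound $x-\log(1+x)\leq x^2$ for $x\geq-2/3$.)

The next lemma takes the place of the randomized concentration inequality. It allows $R_i$ to depend on $U_i$ in any way.

\begin{lemma}\label{lem:two}
Let $(U_1,R_1)$ and $(U_2,R_2)$ be independent random elements of $\R^d\times[0,\infty)$, and let $T$ be a random vector with
\[
\|T-U_1-U_2\|\leq\max(R_1,R_2)\quad\text{almost surely.}
\]
Let $S_1,S_2\succeq\sigma^2\Id$ with $\sigma>0$, and put $\rho_i=\rc(U_i,\N(0,S_i))$. Then
\[
\rc\bigl(T,\N(0,S_1+S_2)\bigr)\leq 3(\rho_1+\rho_2)+\frac{0.8\,d^{1/4}}{\sigma}\,\E[R_1+R_2].
\]
\end{lemma}

\begin{proof}
Put $W=U_1+U_2$ and $\gamma=0.8\,d^{1/4}/\sigma$. By inner regularity it suffices to consider compact convex sets $B$. If $T\in B$ and $W\notin B$, then $W\in B^{R_i}\setminus B$ for $i=1$ or $i=2$.

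Condition on $(U_1,R_1)=(u,r)$, which does not change the law of $U_2$. The event $W\in B^{R_1}\setminus B$ now says that $U_2$ lies in $(B-u)^r\setminus(B-u)$, a difference of two fixed nested convex sets. Replacing $U_2$ by a $\N(0,S_2)$ vector changes its probability by at most $2\rho_2$, so by \eqref{eq:shell} this probability is at most $2\rho_2+\gamma r$. Integrating, and exchanging the roles of the indices, we get
\[
\PP(T\in B)-\PP(W\in B)\leq 2(\rho_1+\rho_2)+\gamma\,\E[R_1+R_2].
\]
If $W\in B$ and $T\notin B$, then $W\in B\setminus B^{-R_i}$ for some $i$, so the opposite difference obeys the same bound. Finally, replacing $U_1$ and then $U_2$ by independent Gaussian vectors gives $\rc(W,\N(0,S_1+S_2))\leq\rho_1+\rho_2$.
\end{proof}

\subsection{Application to the last iterate}

Put $A_k=X_kX_k^\top$ and $G=\Id-\alpha\Phi$. The rescaled error satisfies $T_k=(\Id-\alpha A_k)T_{k-1}-\sqrt\alpha\,\eps_k$. Let $\Gamma_{i:k}=(\Id-\alpha A_k)\cdots(\Id-\alpha A_i)$, where an empty product is $\Id$. Since $0\preceq\alpha A_k\preceq\Id$, we have $\|\Gamma_{i:k}\|\leq1$ almost surely, and $\|G\|=q$. Running the recursion from time $i-1$ to time $k$ gives
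\begin{equation}\label{eq:block}
T_k=\Gamma_{i:k}T_{i-1}+J_{i:k}+H_{i:k},
\end{equation}
where
\[
J_{i:k}=-\sqrt\alpha\sum_{j=i}^kG^{k-j}\eps_j,\qquad
H_{i:k}=-\sqrt\alpha\sum_{j=i}^k(\Gamma_{j+1:k}-G^{k-j})\eps_j .
\]
The quantities $\Gamma_{i:k}$, $J_{i:k}$ and $H_{i:k}$ depend only on observations $i,\dots,k$. We first record their second moments.

\begin{proposition}\label{prop:mom}
Assume A1--A3, and put $\delta=c_\phi\sqrt{\alpha\kappa}$ and $s=\sqrt{\Tr\Se/a}$. For $1\leq i\leq k$ and $u\in\R^d$,
\begin{gather}
\E\|\Gamma_{i:k}u\|^2\leq q^{k-i+1}\|u\|^2,\qquad
\E\|(\Gamma_{i:k}-G^{k-i+1})u\|^2\leq\delta^2q^{k-i}\|u\|^2,\label{eq:prod}\\
\E\|J_{i:k}\|^2\leq s^2,\qquad \E\|H_{i:k}\|^2\leq\delta^2s^2.\label{eq:JH}
\end{gather}
\end{proposition}

Next we choose the length $m$ of the late block. This block must be long enough to accumulate noise, and short enough that the noise of the early block has not been forgotten.

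\begin{proposition}\label{prop:cov}
Assume A1--A3, $\alpha L\leq1/50$ and $\alpha Ln\geq1/2$. Then $m=\lfloor1/(6\alpha L)\rfloor$ satisfies $1\leq m\leq n/3$, and the matrices
\[
S_1=\alpha\sum_{j=m}^{n-1}G^j\Se G^j,\qquad S_2=\alpha\sum_{j=0}^{m-1}G^j\Se G^j
\]
satisfy
\[
S_1,S_2\succeq\frac{\lambda}{8L}\,\Id,\qquad
\|S_1+S_2-\Sg\|\leq\|\Sg\|\Bigl(\frac{\alpha L^2}{a}+q^{2n}\Bigr).
\]
\end{proposition}

Both propositions are short computations, given in Appendix~\ref{app:aux}. We also note that the solution of \eqref{eq:lyap} is $\Sg=\int_0^\infty e^{-t\Phi}\Se e^{-t\Phi}\,dt$, so that
\begin{equation}\label{eq:Sigma}
\frac{\lambda}{2L}\,\Id\preceq\Sg\preceq\frac{\|\Se\|}{2a}\,\Id .
\end{equation}

\begin{theorem}\label{th:main}
Assume A1--A3 and $\alpha Ln\geq1/2$. Then
\begin{equation}\label{eq:main}
\rc\Bigl(\frac{\theta_n-\ts}{\sqrt\alpha},\,\N(0,\Sg)\Bigr)
\leq K_1\sqrt\alpha+K_2\,\frac{(1-\alpha a)^{n/3}}{\sqrt\alpha}\,\|\theta_0-\ts\|+K_3\,\alpha+K_4(1-\alpha a)^{2n},
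\end{equation}
where
\begin{align*}
K_1&=1400\,d^{1/4}\kappa\beta\sqrt L+16\,d^{3/4}c_\phi\kappa\sqrt\tau, &
K_2&=3.4\,d^{1/4}\sqrt{L/\lambda},\\
K_3&=3\sqrt d\,L^3\|\Sg\|/(a\lambda), &
K_4&=3\sqrt d\,L\|\Sg\|/\lambda .
\end{align*}
\end{theorem}

\begin{proof}
If $\alpha L>1/50$, then $K_1\sqrt\alpha>1$ and there is nothing to prove. Otherwise take $m,S_1,S_2$ from Proposition~\ref{prop:cov}, and put $\ell=n-m$, $\sigma^2=\lambda/(8L)$ and $\Gamma=\Gamma_{\ell+1:n}$.

\emph{The two sums.} The vectors $U_1=G^mJ_{1:\ell}$ and $U_2=J_{\ell+1:n}$ are the sums of the independent terms $-\sqrt\alpha\,G^{n-j}\eps_j$ over $j\leq\ell$ and over $j>\ell$. Their covariances are $S_1$ and $S_2$. Since $q\geq0.98$, we have $1-q^3\geq2.9\,\alpha a$. In the notation of Lemma~\ref{lem:two}, the bound \eqref{eq:BE} therefore gives
\begin{equation}\label{eq:linear}
3(\rho_1+\rho_2)\leq\frac{174\,d^{1/4}\alpha^{3/2}\,\E\|\eps_1\|^3}{\sigma^3(1-q^3)}
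\leq1400\,d^{1/4}\kappa\beta\sqrt{\alpha L}.
\end{equation}

\emph{The remainder.} Applying \eqref{eq:block} to each block, we obtain
\[
T_n-U_1-U_2=\Gamma\,(\Gamma_{1:\ell}T_0+H_{1:\ell})+H_{\ell+1:n}+(\Gamma-G^m)J_{1:\ell}.
\]
Use $\|\Gamma\|\leq1$ in the first term, and $2xy\leq tx^2+y^2/t$ with $t=\sqrt d\,\delta/s$ in the last. Then $\|T_n-U_1-U_2\|\leq\Delta_1+\Delta_2$, where
\[
\Delta_1=\|\Gamma_{1:\ell}T_0\|+\|H_{1:\ell}\|+\frac t2\,\|J_{1:\ell}\|^2,\qquad
\Delta_2=\|H_{\ell+1:n}\|+\frac1{2t}\,\|\Gamma-G^m\|_{\mathrm F}^2 .
\]
The pair $(U_1,\Delta_1)$ depends only on the first $\ell$ observations, and $(U_2,\Delta_2)$ only on the last $m$. Summing \eqref{eq:prod} over an orthonormal basis gives $\E\|\Gamma-G^m\|_{\mathrm F}^2\leq d\delta^2$. As $\ell\geq2n/3$, Proposition~\ref{prop:mom} yields
\[
\E[\Delta_1]\leq q^{n/3}\|T_0\|+\tfrac32\sqrt d\,\delta s,\qquad
\E[\Delta_2]\leq\tfrac32\sqrt d\,\delta s .
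\]
Take $R_1=\frac32\Delta_1$ and $R_2=3\Delta_2$, so that $\Delta_1+\Delta_2=\frac23R_1+\frac13R_2\leq\max(R_1,R_2)$. Since $\delta s\sqrt{L/\lambda}=c_\phi\kappa\sqrt{\alpha\tau}$,
\begin{equation}\label{eq:rem}
\begin{aligned}
\frac{0.8\,d^{1/4}}{\sigma}\,\E[R_1+R_2]
&\leq0.8\,d^{1/4}\sqrt{8L/\lambda}\,\Bigl(\tfrac32\,q^{n/3}\|T_0\|+\tfrac{27}4\sqrt d\,\delta s\Bigr)\\
&\leq K_2\,q^{n/3}\|T_0\|+16\,d^{3/4}c_\phi\kappa\sqrt{\alpha\tau}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:two}, \eqref{eq:linear} and \eqref{eq:rem}, the distance $\rc(T_n,\N(0,S_1+S_2))$ is at most the sum of the first two terms of \eqref{eq:main}.

\emph{The covariance.} By \eqref{eq:comp}, \eqref{eq:Sigma} and Proposition~\ref{prop:cov},
\[
\rc\bigl(\N(0,\Sg),\N(0,S_1+S_2)\bigr)\leq\frac{3\sqrt d\,L}{\lambda}\,\|S_1+S_2-\Sg\|\leq K_3\,\alpha+K_4\,q^{2n}.
\]
The triangle inequality finishes the proof.
\end{proof}

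\paragraph{Discussion.} Each of the four terms in \eqref{eq:main} is at most the corresponding term in \cite[Theorem~1]{SDKS}, as checked in Appendix~\ref{app:const}. That theorem therefore follows with its stated constants and over its whole range of $\alpha$ and $n$. In particular, for fixed $c\geq3/a$ and large $n$, the choice $\alpha=c\log n/n$ gives the rate $\sqrt{\log n/n}$. The third moment term carries $d^{1/4}$ in place of $d^{1/2}$. This agrees with \cite{CYZ}, and here it is inherited directly from \eqref{eq:BE}.

Any proof has to contain or cite a bound for independent sums: when $d=1$, $|X_1|=1$ and $\theta_0=\ts$, the variable $T_n$ is itself a weighted sum of i.i.d.\ terms.

\section{Conclusion}

We have derived the $\sqrt\alpha$ Berry--Esseen bound for the last iterate of online least squares from the classical theorem for independent sums, using one cut of the trajectory and second moments of the remainder. The argument relies on two properties of the recursion. Both blocks contribute a nondegenerate part of the final covariance, and the remainder is dominated by a sum of terms that each depend on one block. It would be interesting to know whether a gap between the blocks can take the place of independence when the observations are Markovian.

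\begin{thebibliography}{99}

\bibitem{AMP} R.~Aguech, E.~Moulines and P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM J. Control Optim.} 39(3):872--899, 2000.

\bibitem{Ball} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10:411--420, 1993.

\bibitem{Bentkus} V.~Bentkus. A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49(2):311--323, 2005.

\bibitem{BMNS} B.~Butyrin, E.~Moulines, A.~Naumov and S.~Samsonov. Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.

\bibitem{CYZ} Z.-J.~Cai, J.-C.~Yang and Z.-S.~Zhang. Improved Berry--Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022, 2026.

\bibitem{CJ} H.~Callaert and P.~Janssen. The Berry--Esseen theorem for $U$-statistics. \emph{Ann. Statist.} 6(2):417--421, 1978.

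\bibitem{CW} Y.-K.~Chan and J.~Wierman. On the Berry--Esseen theorem for $U$-statistics. \emph{Ann. Probab.} 5(1):136--139, 1977.

\bibitem{CS} L.~H.~Y.~Chen and Q.-M.~Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13(2):581--599, 2007.

\bibitem{DMR} L.~Devroye, A.~Mehrabian and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

\bibitem{DMNSSW} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, K.~Scaman and H.-T.~Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. arXiv:2106.01257, 2021.

\bibitem{HWZM} S.~U.~Haque, Z.~Wang, Z.~Zhang and S.~T.~Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906, 2026.

\bibitem{Raic} M.~Rai\v{c}. A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli} 25(4A):2824--2853, 2019.

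\bibitem{SZ} Q.-M.~Shao and Z.-S.~Zhang. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28(3):1548--1576, 2022.

\bibitem{SDKS} M.~Sheshukova, A.~Durmus, M.~Khusainov and S.~Samsonov. On the rate of Gaussian approximation for online linear regression problems. arXiv:2509.14039, 2025.

\bibitem{WLLW} Z.~Wei, J.~Li, Z.~Lou and W.~B.~Wu. Gaussian approximation and concentration of constant learning-rate stochastic gradient descent. \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{ZX} Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the auxiliary results}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
By A1 we may take $i=1$. From $\E[A_j^2]\preceq c_\phi^2\Phi$ and $\alpha c_\phi^2\leq1$ we get
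\[
\E[(\Id-\alpha A_j)^2]\preceq\Id-\alpha\Phi\preceq q\,\Id,\qquad
\E[(A_j-\Phi)^2]\preceq c_\phi^2L\,\Id .
\]
The first bound in \eqref{eq:prod} follows by successive conditioning. For the second, telescope:
\[
(\Gamma_{1:k}-G^k)u=-\alpha\sum_{j=1}^kG^{k-j}(A_j-\Phi)\Gamma_{1:j-1}u .
\]
The summands are martingale differences, so
\[
\E\|(\Gamma_{1:k}-G^k)u\|^2\leq\alpha^2c_\phi^2L\sum_{j=1}^kq^{2(k-j)}q^{j-1}\|u\|^2
\leq\frac{\alpha^2c_\phi^2L}{1-q}\,q^{k-1}\|u\|^2=\delta^2q^{k-1}\|u\|^2 .
\]
Each $\eps_j$ is centered and independent of all later observations. Hence the summands of $J_{1:k}$ are orthogonal in $L^2$, and so are those of $H_{1:k}$, the last of which is zero. Conditioning on $\eps_j$ and using \eqref{eq:prod}, we obtain
\[
\E\|J_{1:k}\|^2\leq\alpha\Tr\Se\sum_{j=1}^kq^{2(k-j)}\leq s^2,\qquad
\E\|H_{1:k}\|^2\leq\alpha\delta^2\Tr\Se\sum_{j=1}^{k-1}q^{k-j-1}\leq\delta^2s^2. \qedhere
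\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
The bounds on $m$ follow from $1\leq1/(6\alpha L)\leq n/3$. Put $p=(1-\alpha L)^2$. Then
\[
\tfrac23\leq1-2m\alpha L\leq p^m\leq e^{-1/3+2\alpha L}\leq\tfrac34,\qquad p^n\leq e^{-1}\leq\tfrac5{12}.
\]
Since $G^j\Se G^j\succeq\lambda p^j\Id$ and $1-p\leq2\alpha L$, summing the geometric series gives
\[
S_1\succeq\frac{\lambda}{2L}(p^m-p^n)\,\Id\succeq\frac\lambda{8L}\,\Id,\qquad
S_2\succeq\frac{\lambda}{2L}(1-p^m)\,\Id\succeq\frac\lambda{8L}\,\Id .
\]
By \eqref{eq:lyap}, $\alpha\Se=\Sg-G\Sg G+\alpha^2\Phi\Sg\Phi$. Substituting this into $S_1+S_2$ and telescoping, we find
\[
S_1+S_2-\Sg=-G^n\Sg G^n+\alpha^2\sum_{j=0}^{n-1}G^j\Phi\Sg\Phi G^j .
\]
The norm of the right side is at most $\|\Sg\|(q^{2n}+\alpha L^2/a)$.
\end{proof}

\section{Comparison of the constants}\label{app:const}

This appendix is not used in the proof of Theorem~\ref{th:main}. The upper bound in \cite[Theorem~1]{SDKS} is
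\begin{multline*}
(C_{\Delta,0}+C_{\Delta,2}+C_{\Delta,4})\sqrt\alpha
+(C_{\Delta,1}+C_{\Delta,3})\,\frac{(1-\alpha a/2)^{(n-1)/2}}{\sqrt\alpha}\,\|\theta_0-\ts\|\\
+C_{\Delta,5}\,\alpha+C_{\Delta,6}(1-\alpha a)^{2n},
\end{multline*}
where $C_{\Delta,3}\geq0$. We write the other constants in our notation, with $\omega=1-e^{-1}$, and bound them from below using $c_\phi^2\geq\Tr\Phi\geq da$ and \eqref{eq:Sigma}:
\begin{align*}
C_{\Delta,0}&=518\sqrt2\,\omega^{-3/2}\sqrt d\,\kappa\beta\sqrt L
&&\geq1457\sqrt d\,\kappa\beta\sqrt L,\\
C_{\Delta,2}&=2\sqrt{2/\omega}\;c_\phi\kappa\sqrt{d\tau}\,\bigl(1+2c_\phi\sqrt L/a\bigr)
&&\geq7.1\,d\,c_\phi\kappa\sqrt\tau,\\
C_{\Delta,4}&=4\sqrt2\,\omega^{-1}c_\phi\kappa\tau\Bigl(\sqrt{c_\phi^4/a^2+c_\phi^2/a}+\sqrt{\pi\kappa}\Bigr)
&&\geq8.9\,d\,c_\phi\kappa\sqrt\tau,\\
C_{\Delta,1}&=2\sqrt{2/\omega}\,\sqrt{dL/\lambda}
&&\geq3.5\sqrt{dL/\lambda}\geq K_2,\\
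C_{\Delta,5}&=3\sqrt d\,L^3\|\Sg\|/(a\lambda)
&&=K_3,\\
C_{\Delta,6}&=3\sqrt d\,L\|\Se\|/(a\lambda)
&&\geq2K_4 .
\end{align*}
The first three lines give $K_1\leq C_{\Delta,0}+C_{\Delta,2}+C_{\Delta,4}$. Finally, $1-\alpha a\leq(1-\alpha a/2)^2$ implies $(1-\alpha a)^{n/3}\leq(1-\alpha a/2)^{(n-1)/2}$. Thus \eqref{eq:main} implies the bound of \cite{SDKS} term by term.

\end{document}
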